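# The Price of Hidden Information: Lower Bounds for the Crypticity Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The crypticity expansion gives the excess entropy of a process of finite cryptic order $k$ exactly, at a cost exponential in $k$. We ask how much of this cost is necessary for an $n$-state $\epsilon$-machine. First, truncation can fail until very late. Over six symbols, a finite-order process can keep $1-o(1)$ bits hidden for any $o(n^2/\log n)$ steps, and the worst-case order needed to recover half of the crypticity is $\Theta(n^2)$. Second, we determine exactly the least number of logarithms and exponentials in an elementary formula for a finite-order machine's excess entropy, as a function of its transition probabilities. This number can reach $|\mathcal A|^k$ with $2k+1$ states, and its maximum is $2^{\Theta(n\log n)}$ for each fixed alphabet $\mathcal A$ of at least six symbols. Third, computing the excess entropy to a requested number of bits is #P-hard at finite order. Under the Strong Exponential Time Hypothesis, the expansion's time exponent is optimal for binary processes. Verifying an exact value is $\mathrm{C_=P}$-complete at finite order and PSPACE-hard when the order is unrestricted.

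## I. Introduction

A complete model of a process does not make all of its properties easy to obtain. The $\epsilon$-machine gives the entropy rate $h_\mu$ and the stored information $C_\mu$ as short sums over states and transitions. The information shared by past and future has resisted a similar treatment. Is this a weakness of present methods, or a property of the quantity itself?

We work with finite $\epsilon$-machines: strongly connected, unifilar hidden Markov models whose $n$ states predict distinct distributions over futures. These states are the causal states of the stationary process generated [3]. Write $\mathcal S_t$ for the state, $X_0^L=X_0\cdots X_{L-1}$ for a block of symbols from $\mathcal A$, and $\overrightarrow X_0$ for the future. The *excess entropy* $\mathbf E$ is the mutual information between past and future. It equals $C_\mu-\chi$, where $C_\mu=H[\mathcal S_0]$ and $\chi=H[\mathcal S_0|\overrightarrow X_0]$ is the *crypticity* [2].

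Mahoney, Ellison, and Crutchfield [1] introduced the approximations $\chi(L)=H[\mathcal S_0|X_0^L,\mathcal S_L]$. These rise from $\chi(0)=0$ to $\chi$, with error

$$\chi-\chi(L)=H[\mathcal S_L|\overrightarrow X_0].\tag{1}$$

The *cryptic order* $k$ is the first $L$ at which the error vanishes. Unifilarity gives $\chi(L)=C_\mu+Lh_\mu-H[X_0^L,\mathcal S_L]$, and so

$$\mathbf E=H[X_0^L,\mathcal S_L]-Lh_\mu\qquad(L\ge k).\tag{2}$$

Those authors noted the exponential cost of their expansion. They closed with an informal conjecture that the general calculation of $\mathbf E$ admits no shortcuts.

Later work sharpened the methods. The block-state entropy $H[X_0^L,\mathcal S_L]$ is convex in $L$, so $\chi(L)$ is concave [4]. The cryptic order can be computed from the machine's graph [5], and indeed from its graph of state pairs [6]. There are exact formulas for $\mathbf E$ in terms of the reverse $\epsilon$-machine [2] and the spectrum of the mixed-state presentation [7]. The reverse machine can be infinite [8]. That is an obstacle to one method, though, and leaves open whether another might be short.

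Two neighboring results bear on the question. A local automaton can have synchronization delay quadratic in its size [9]. This concerns the worst word, which may have negligible probability. Also, total variation distance is #P-hard to compute for hidden Markov models [10] and for product distributions and their mixtures [11, 12]. We know of no earlier bounds of the following kinds for crypticity or excess entropy.

We examine three possible shortcuts: stopping the expansion early, rewriting it as a shorter formula, and replacing it with a faster algorithm. Section II states the limits on each and proves the general bounds. Section III constructs the processes that give the lower bounds.

## II. The Cost of $k$-Crypticity

**Definition.** A *merger of length $L\ge1$* is a pair of state paths that emit the same word of length $L$, differ at times $0,\dots,L-1$, and agree at time $L$.

The following characterization is from Ref. [6]. We include a short proof.

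**Lemma 1.** *The cryptic order is the supremum of the merger lengths, or $0$ if there are no mergers. If finite, it is at most $\binom n2$.*

*Proof.* The chain rule and the Markov property give

$$\chi(L+1)-\chi(L)=H[\mathcal S_L|X_0^{L+1},\mathcal S_{L+1}].$$

By unifilarity, this is positive exactly when there is a merger of length $L+1$. Since $\chi(L)\to\chi$, the first claim follows. A merger longer than $\binom n2$ visits some unordered pair of states twice. Repeating the intervening word gives arbitrarily long mergers. ∎

### A. Convergence

Lemma 1 says when the expansion must end. One might hope that nearly all of $\chi$ is found much sooner.

**Theorem 1.** *Consider $\epsilon$-machines of finite cryptic order.*

*(a) Every $n$-state machine satisfies $\chi(L)\ge\min\{1,2L/n^2\}\,\chi$.*

*(b) For every $m\ge2$, there is a six-symbol machine with $3m+4$ states and $\chi>0$ such that $\chi(L)\le(3L/m^2)\,\chi$ for all $L$.*

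*(c) If $L=o(n^2/\log n)$, there are six-symbol machines with at most $n$ states for which $\chi-\chi(L)\ge1-o(1)$ bits.*

*Proof.* Part (a) follows from concavity, $\chi(0)=0$, and $k\le n^2/2$. Parts (b) and (c) are Props. 3 and 2 below. ∎

Thus the worst-case fraction recovered at order $L$ is $\Theta(\min\{1,L/n^2\})$. In particular, the first-order approximation can be too small by a factor of order $n^2$, and at finite order it can be no worse.

### B. Closed Forms

Fix a machine $M$ of finite order $k$ and vary the positive probabilities on its existing transitions. The $N\le(|\mathcal A|-1)n$ free parameters $\theta$ range over a convex open set $\Theta$. On a dense open subset the states remain distinct, and by Lemma 1 the order remains $k$. Equation (2) then defines an analytic function $\mathbf E(\theta)$ on $\Theta$. Whenever we count logarithms, we measure information in nats.

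**Definition.** An *elementary formula* for a function $F$ is a finite list $f_1,\dots,f_r=F$ of complex-valued analytic functions on a nonempty connected open subset of $\Theta$. Each $f_i$ must be either algebraic over the field $\mathbb C(\theta,f_1,\dots,f_{i-1})$, or an exponential or a logarithm of an element of that field. The formula's *cost* is its number of exponential and logarithm steps. Let $\Lambda(M)$ be the least cost of a formula for $\mathbf E(\theta)$.

This model is generous. Arithmetic, matrix inversion, eigenvalues, and reuse of intermediate results are free, and the formula need only hold locally.

By the Markov chain tree theorem, each nonzero probability in Eq. (2) is a ratio of polynomials over $\mathbb Q$ that are positive on $\Theta$. Factoring them puts $\mathbf E$ in the form

$$F=\gamma_0+\sum_g\gamma_g\ln g.\tag{3}$$

Here $g$ runs over finitely many pairwise nonproportional irreducible polynomials over $\mathbb Q$, each positive on $\Theta$. The coefficients $\gamma_g\in\mathbb Q(\theta)$ and $\gamma_0\in\mathbb R(\theta)$ have no poles on $\Theta$.

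The next lemma uses the classical transcendence arguments of Ostrowski and Risch [13, 14].

**Lemma 2.** *The least cost of an elementary formula for a function of the form (3) equals the dimension $\lambda$ of the $\mathbb Q$-span of the coefficients $\gamma_g$ of its logarithms.*

*Proof.* These coefficients generate a free abelian group of rank $\lambda$. Choose a basis $\beta_1,\dots,\beta_\lambda$ and write $\gamma_g=\sum_jn_{gj}\beta_j$, where the integer matrix $(n_{gj})$ has rank $\lambda$. Then

$$F=\gamma_0+\sum_{j=1}^\lambda\beta_jy_j,\qquad y_j=\ln\prod_gg^{n_{gj}}.\tag{4}$$

This formula has cost $\lambda$ and holds on all of $\Theta$.

Conversely, take a formula of cost $s$ and let $K=\mathbb C(\theta,f_1,\dots,f_r)$. Its transcendence degree over $\mathbb C(\theta)$ is at most $s$. Each permitted step preserves closure under partial differentiation, so $K$ contains all derivatives of $F$.

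The first derivatives of the $y_j$ are rational. Hence, for every multi-index $\iota$,

$$\sum_j(\partial^\iota\beta_j)\,y_j\in\partial^\iota F+\mathbb C(\theta)\subseteq K.$$

The $\beta_j$ have rational coefficients and are independent over $\mathbb Q$, so they are independent over $\mathbb C$. Their Taylor series at a point of $\Theta$ are therefore independent. We can thus choose $\lambda$ multi-indices for which the matrix $(\partial^\iota\beta_j)$ is invertible over $\mathbb C(\theta)$. Solving the linear system shows that every $y_j$ lies in $K$.

It remains to show that the $y_j$ are algebraically independent over $\mathbb C(\theta)$. They are independent linear forms in the $\ln g$, so it suffices to show this for the $\ln g$. Suppose a polynomial $P$ satisfies $P(\theta,(\ln g)_g)=0$. The relation persists under analytic continuation in the connected set $\{\theta\in\mathbb C^N:\prod_gg\ne0\}$.

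The $g$ are squarefree and pairwise coprime over $\mathbb C$. Each therefore has a zero at which its gradient and all the other $g$ are nonzero. A loop around the hypersurface at that point adds $2\pi i$ to that logarithm alone. For each $\theta$ in an open set, $P(\theta,\cdot)$ thus vanishes on a translate of the lattice $\prod_g2\pi i\mathbb Z$. This forces $P=0$, and so $s\ge\lambda$. ∎

**Theorem 2.** *Consider $\epsilon$-machines of finite cryptic order.*

*(a) Every $n$-state machine of order $k\ge1$ has $\Lambda\le n(|\mathcal A|^k+|\mathcal A|)$. For all $k\ge1$ and $|\mathcal A|\ge2$, some machine of order $k$ with $2k+1$ states has $\Lambda\ge|\mathcal A|^k$.*

*(b) For fixed $|\mathcal A|\ge6$, the maximum of $\Lambda$ over machines with at most $n$ states lies between $n^{(1/3-o(1))n}$ and $n^{2|\mathcal A|n}$.*

*Proof.* Let $\pi$ be the stationary distribution. By Eq. (2), each $\gamma_g$ is an integer combination of the functions $\Pr(X_0^k=w,\mathcal S_k=\sigma)$ and $\pi_\sigma\Pr(x|\sigma)$. Lemma 2 gives the upper bound in (a).

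For $k\ge1$, all these functions have the form $\sum_\sigma\pi_\sigma P_\sigma(\theta)$, with polynomials $P_\sigma$ of degree at most $k$. Hence $\Lambda\le n(k+1)^N\le n^{2|\mathcal A|n}$. For $k=0$ we have $\mathbf E=C_\mu$, so $\Lambda\le n$.

The lower bounds are Props. 1 and 4. ∎

Part (b) identifies one real saving. When $k$ is quadratic in $n$, the logarithms in the expansion can be collected into $2^{O(n\log n)}$ logarithms of large rational functions. In the worst case, no elementary formula improves the order of this exponent.

### C. Computation Time

Now let the input be an $\epsilon$-machine with rational transition probabilities written in binary. A requested precision $b$ is given in unary. Equation (2) yields $\mathbf E$ to within $2^{-b}$ in time $|\mathcal A|^k$ times a polynomial in the input length.

**Definition.** A *logarithmic form* is an explicitly listed finite sum $\sum_ic_i\log_2r_i$, with $c_i$ rational and $r_i$ positive and rational. The *verification problem* asks whether $\mathbf E$ equals a given logarithmic form.

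Both $C_\mu$ and $h_\mu$ can be written as logarithmic forms in polynomial time.

The class $\mathrm{C_=P}$ consists of the zero sets of GapP functions, that is, of differences of #P functions. The Strong Exponential Time Hypothesis (SETH) says that for every $\delta>0$ there is a clause width $c$ for which $c$-CNF satisfiability on $v$ variables cannot be decided in time $O(2^{(1-\delta)v})$.

**Theorem 3.**

*(a) Computing $\mathbf E$ to within $2^{-b}$ is #P-hard for binary machines of finite order whose transition probabilities are all $1/2$ or $1$. Under SETH, it cannot be done for these machines in time $2^{(1-\delta)k}(nb)^{O(1)}$ for any $\delta>0$.*

*(b) For machines of finite order, verification is $\mathrm{C_=P}$-complete.*

*(c) With no restriction on the order, verification is PSPACE-hard, even over four symbols.*

*The same statements hold for $\chi$.*

*Proof.* All hardness claims are proved in Sec. III C. They transfer to $\chi$ because $\chi=C_\mu-\mathbf E$.

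For membership in (b), use Eq. (2) with $L=\binom n2$. Subtract the proposed form and multiply by a common denominator of the coefficients, which has polynomial length. The result is an exponentially long sum $\sum_ic_i\log_2r_i$. Each integer $c_i$ and positive rational $r_i$ is computable in polynomial time from $i$ and the input.

By unique factorization, this sum vanishes exactly when

$$\sum_{p\ \mathrm{prime}}\Big(\sum_ic_i\operatorname{ord}_p(r_i)\Big)^2=0.$$

Only primes of polynomial length contribute. GapP contains the polynomial-time integer functions and is closed under products and uniform exponential sums [15]. The left side is therefore a GapP function. ∎

The high precision in (a) matters. At finite order, one can sample $(X_0^k,\mathcal S_k)$ and compute the posterior entropy of $\mathcal S_0$, which lies in $[0,\log_2n]$. Averaging $O(\varepsilon^{-2}\log^2n)$ samples estimates $\chi$ to within $\varepsilon$ with probability at least $2/3$.

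## III. Examples

Three families supply the lower bounds. The first is a simple application of Lemma 2. The second hides information for a nearly quadratic time. The third encodes a computation in its excess entropy. Throughout, $H_2$ is the binary entropy function and

$$\phi(x,y)=(x+y)\log(x+y)-x\log x-y\log y=(x+y)H_2\Big(\frac x{x+y}\Big).$$

### A. Ladder Process: $k$-Cryptic

The Ladder has a hub $o$ and two rails, $\sigma_1,\dots,\sigma_k$ and $\tau_1,\dots,\tau_k$. The hub emits $0$ and enters $\sigma_1$ with probability $\alpha$. Otherwise it emits $1$ and enters $\tau_1$.

Each rail state emits a symbol from its own positive distribution on $\mathcal A$ and advances one step. Both rails end at the hub. We choose all $2k+1$ next-symbol distributions to be different, so this is an $\epsilon$-machine.

Only the pairs $(\sigma_t,\tau_t)$ merge, and they do so after $k-t+1$ steps. The cryptic order is thus $k$.

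**Proposition 1.** *The Ladder has $\Lambda\ge|\mathcal A|^k$.*

*Proof.* For $1\le|w|\le k$, let $P_w$ and $Q_w$ be the probabilities that the last $|w|$ states of the respective rails emit $w$. The state $\mathcal S_k$ determines how far $\mathcal S_0$ was from the hub. Symbols emitted after reaching the hub give no further information about $\mathcal S_0$. Therefore

$$\chi=\chi(k)=\frac1{k+1}\sum_{1\le|w|\le k}\phi\big(\alpha P_w,(1-\alpha)Q_w\big).$$

The polynomial $g_w=Q_w+\alpha(P_w-Q_w)$ has degree one in $\alpha$ and coprime coefficients, so it is irreducible. Setting $\alpha=1$ shows that distinct words give nonproportional polynomials. All remaining logarithms in $\chi$ and $C_\mu$ split into logarithms of constants and linear polynomials. Hence the coefficient of $\ln g_w$ in $\mathbf E$ is $-g_w/(k+1)$.

For $|w|=k$, these coefficients are linearly independent. To see this, set $\alpha=1$ and evaluate at the parameters for which the first rail emits one chosen word with certainty. Lemma 2 completes the proof. ∎

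### B. Timer–Counter Process: $(m+1)^2$-Cryptic

To hide information for much longer than $n$ steps, two paths must revisit states many times while assigning similar probabilities to what they emit. Finite order forbids them from ever revisiting the same *pair* of states.

We arrange this by dividing the work. A *timer* limits the gaps between $1$s but does not count the $1$s. A *counter* counts the $1$s but does not limit the gaps. Each imitates the same memoryless source, yet together they impose a deadline.

The machine has a hub $o$, timer states $a_0,\dots,a_m$, counter states $b_0,\dots,b_m$, and loading states $c_0,\dots,c_m$. Thus $n=3m+4$. The alphabet is $\{0,1,\#,\ast,+,-\}$, and all parameters lie in $(0,1)$.

| State | Symbol | Probability | Next state |
|---|---|---|---|
| $o$ | $\ast$ | $\alpha$ | $a_0$ |
| $o$ | $+$ | $1-\alpha$ | $c_0$ |
| $a_i,\ i<m$ | $0$ | $1-p$ | $a_{i+1}$ |
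| $a_i,\ i<m$ | $1$ | $p(1-q)$ | $a_0$ |
| $a_i,\ i<m$ | $\#$ | $pq$ | $o$ |
| $a_m$ | $1$ | $1-q$ | $a_0$ |
| $a_m$ | $\#$ | $q$ | $o$ |
| $c_j,\ j<m$ | $+$ | $1-q$ | $c_{j+1}$ |
| $c_j,\ j<m$ | $-$ | $q$ | $b_j$ |
| $c_m$ | $-$ | $1$ | $b_m$ |
| $b_j$ | $0$ | $z_j$ | $b_j$ |
| $b_j,\ j>0$ | $1$ | $1-z_j$ | $b_{j-1}$ |
| $b_0$ | $\#$ | $1-z_0$ | $o$ |

This graph is strongly connected and unifilar, and its states are distinguished by the words they allow. Only $o$ emits $\ast$. Only $c_j$ emits $-$ followed by exactly $j$ ones before the next $\#$. The longest initial run of zeros from $a_i$ has length $m-i$. Finally, $b_j$ allows arbitrarily many initial zeros and emits exactly $j$ ones before $\#$.

Two distinct counter states never merge. The same holds for any pair involving the hub or a loading state, since its only possible successors are pairs of distinct loading states or of distinct counter states. Two timer states merge at the first nonzero symbol. A timer and a counter merge at the first $\#$, after at most $m+1$ runs of at most $m$ zeros each. The pair $(a_0,b_m)$ attains this limit. By Lemma 1, $k=(m+1)^2$.

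The expected numbers of visits during one excursion from the hub are

$$\nu(o)=1,\quad\nu(a_i)=\frac{\alpha(1-p)^i}q,\quad\nu(c_j)=(1-\alpha)(1-q)^j,\quad\nu(b_j)=\frac{\nu(c_j)}{1-z_j}.$$

Their sum is $Z$, and $\pi=\nu/Z$.

Let $U$ be the future through its first $\#$. That symbol resets the machine, so later symbols give no further information about earlier states. If $\mathcal S_0$ is the hub or a loading state, $U$ identifies it. Otherwise $U$ has the form

$$u=0^{e_0}\,1\,0^{e_1}\cdots1\,0^{e_j}\,\#.$$

Define $A_u$ and $B_u$, which do not depend on $\alpha$, by

$$\alpha A_u=\sum_i\nu(a_i)\Pr(u|a_i),\qquad(1-\alpha)B_u=\sum_i\nu(b_i)\Pr(u|b_i).$$

Both are positive exactly on the finite set $\mathcal F$ of words with $j\le m$ and all $e_i\le m$. Only $b_j$ contributes to the second sum, and for $j\le m$,

$$B_u=(1-q)^j\,z_j^{e_0}\prod_{i=1}^jz_{j-i}^{e_i}(1-z_{j-i}).\tag{5}$$

Now split $H[\mathcal S_0|U]$ into uncertainty about whether the state is a timer and uncertainty about which timer state it is. This gives

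$$Z\chi=\sum_{u\in\mathcal F}\phi\big(\alpha A_u,(1-\alpha)B_u\big)+\alpha\kappa,\tag{6}$$

where the finite constant $\kappa$ depends only on $m$, $p$, and $q$. For $u\in\mathcal F$ with $|u|>L$, the state $\mathcal S_L$ is a timer exactly when $\mathcal S_0$ is. Equation (1) therefore gives

$$Z\,(\chi-\chi(L))\ge\sum_{u\in\mathcal F,\ |u|>L}\phi\big(\alpha A_u,(1-\alpha)B_u\big).\tag{7}$$

We apply these formulas with three choices of parameters.

**Proposition 2.** *If $\alpha=1/2$ and every $z_j=1-p$, then, in bits,*

$$\chi-\chi(L)\ge\frac{1-Lpq-(1-q)^{m+1}-(1-p)^m/q}{1+2p}.$$

*If $L=o(m^2/\log m)$, one can choose $p$ and $q$ so that the right side tends to $1$.*

*Proof.* Consider the memoryless source that emits $0,1,\#$ with probabilities $1-p$, $p(1-q)$, and $pq$. Its word through the first $\#$ has distribution

$$Q(u)=(1-p)^{e_0+\cdots+e_j}\,p^{j+1}(1-q)^jq.$$

Call $u$ *regular* if $j\le m$ and every $e_i<m$. For regular $u$, Eq. (5) gives $B_u=Q(u)/(pq)$. Also, $\Pr(u|a_i)$ equals $Q(u)$ for $i<m-e_0$, equals $Q(u)/p$ for $i=m-e_0$, and vanishes otherwise. Hence

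$$A_u=\frac{Q(u)}q\left[\sum_{i<m-e_0}(1-p)^i+\frac{(1-p)^{m-e_0}}p\right]=\frac{Q(u)}{pq}.$$

On a regular word, then, timer and counter are exactly equally likely. Equation (7) yields

$$\chi-\chi(L)\ge\frac{Q(u\text{ is regular and }|u|>L)}{pqZ}.$$

Summing the weights $\nu$ gives $Z\le1+1/q+1/(pq)$, so $pqZ\le1+2p$.

Under $Q$, the event $|u|\le L$ has probability at most $Lpq$, and $j>m$ has probability $(1-q)^{m+1}$. The expected number of zero runs of length at least $m$ is $(1-p)^m/q$. A union bound proves the inequality.

For the last claim, take $p=2\ln m/m$ and $q=\omega/m$, where $\omega\to\infty$ slowly enough that $\omega<m$ and $\omega L\ln m/m^2\to0$. Then $p$ and $Lpq$ tend to zero, $(1-q)^{m+1}\le e^{-\omega}$, and $(1-p)^m/q\le1/(m\omega)$. ∎

The logarithmic loss pays for making the longest gap fit inside the timer. For relative error we can avoid it by making the timer rare.

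**Proposition 3.** *Let $m\ge2$, $p=q=1/m$, and every $z_j=1-p$. For sufficiently small $\alpha>0$, we have $\chi>0$ and $\chi(L)\le3L\chi/m^2$ for all $L$.*

*Proof.* Positivity follows from Eq. (6). For $u\in\mathcal F$, as $\alpha\to0$,

$$\phi\big(\alpha A_u,(1-\alpha)B_u\big)=A_u\,\alpha\log(1/\alpha)+O(\alpha).$$

Since $\mathcal F$ is finite, Eqs. (6) and (7) imply

$$\limsup_{\alpha\to0}\frac{\chi(L)}\chi\le\frac{\sum_{u\in\mathcal F,\ |u|\le L}A_u}{\sum_{u\in\mathcal F}A_u}.$$

The quantity $\sum_{|u|=t}\alpha A_u$ is the expected number of times per excursion at which the state is a timer and the hub is exactly $t$ steps ahead. There is at most one such time, and only in an excursion that enters the timer. The expectation is thus at most $\alpha$, and the numerator is at most $L$.

From any timer state, the probability of at most $m$ ones before $\#$ is $1-(1-q)^{m+1}$. The denominator is therefore

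$$\frac{[1-(1-p)^{m+1}][1-(1-q)^{m+1}]}{pq}\ge m^2(1-e^{-1})^2>\frac{m^2}3.$$

One sufficiently small $\alpha$ serves all $L$ with $1\le L\le m^2$. The claim is immediate for $L=0$ and for $L>m^2$. ∎

**Proposition 4.** *The Timer–Counter machine has $\Lambda\ge(m+1)^{m+1}-n$.*

*Proof.* Fix $p=q=1/2$ and leave $\alpha,z_0,\dots,z_m$ variable. The optimal formula (4) holds throughout $\Theta$, so it restricts to this family. Adding the $n$ logarithms of $C_\mu$ gives a formula for $\chi$ of cost at most $\Lambda+n$.

In Eq. (6), the $A_u$ are now positive rational constants, $\kappa$ is constant, and $Z$ is a rational function. The nonconstant logarithms are those of $\alpha$, $1-\alpha$, $z_i$, $1-z_i$, and

$$g_u=B_u+\alpha(A_u-B_u).$$

Each nonconstant $g_u$ is irreducible. Indeed, it has degree one in $\alpha$, and a common divisor of its two coefficients divides the constant $A_u$. By Eq. (5), distinct words have nonproportional $B_u$, and hence nonproportional $g_u$.

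Consider the $(m+1)^{m+1}$ words in $\mathcal F$ with $j=m$. Their $g_u$ involve both $\alpha$ and $z_0$, so the coefficient of $\ln g_u$ in $\chi$ is exactly $g_u/Z$. At $\alpha=0$ these $g_u$ become distinct monomials times the common factor $2^{-m}\prod_{i<m}(1-z_i)$. They are therefore linearly independent. Lemma 2 gives $\Lambda+n\ge(m+1)^{m+1}$. ∎

### C. Jury Process: Finite and Unrestricted Order

Let $r=2^d\ge2$, and let $D_1,\dots,D_{r-1}$ be deterministic finite automata over $\{0,1\}$. Any list of automata can be padded to such a length with automata that accept everything. Put $f_i(w)=0$ if $D_i$ accepts $w$, and $f_i(w)=1$ otherwise.

The Jury Process is the stationary concatenation of independent blocks

$$0\quad J\quad\xi_1\cdots\xi_{r-1}\quad s_1\cdots s_{r-1}\quad w\quad y_J.$$

The juror $J\in\{0,\dots,r-1\}$ is written as $d$ fair bits. The masks $\xi_i$ and selectors $s_i$ are also independent fair bits. The last symbol is the chosen juror's verdict, where

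$$y_0=\xi_1\oplus\cdots\oplus\xi_{r-1},\qquad y_i=\xi_i\oplus s_if_i(w)\quad(i\ge1).$$

This combines two standard devices: sharing a bit by parity, and testing a conjunction with a random parity. The independent word $w$ is drawn in one of two ways.

- In the *fixed-length* version, $w$ is uniform on $\{0,1\}^v$.
- In the *bracketed* version, $w$ is written between two new symbols, $\langle$ and $\rangle$. After $\langle$, the symbols $0,1,\rangle$ are drawn uniformly until $\rangle$ appears.

Let $\rho$ be the probability that all the automata accept $w$, and let $\ell$ be the mean block length. The *phase* $\Phi$ is the current position in the block, with all positions inside the brackets counted as one phase.

Both the past and the future determine $\Phi$ almost surely. In the bracketed version, one uses the nearest bracket. In the fixed-length version, the initial $0$ occupies the only residue class modulo $\ell$ that is constant.

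A unifilar presentation need only record the phase, the bits of $J$ read so far, two further bits, and the state of $D_J$. Its reachable part is strongly connected and has polynomial size. Identifying states with equal future distributions, by partition refinement, produces the $\epsilon$-machine in polynomial time.

In the fixed-length version the machine is binary and all its transition probabilities are $1/2$ or $1$. States of different phases never merge, and any merger is complete by the end of the block. Hence $k\le\ell=v+2r+d$.

**Proposition 5.** *In either version,*

$$\mathbf E=\Gamma+\frac{\rho\Delta}\ell,\qquad\Delta=2^{-r}\sum_{j=0}^r(-1)^j\binom rjH_2(j/r)\le-r^{-r}.$$

*Here $\Gamma$ is a logarithmic form that depends only on the version, on $r$, and, in the fixed-length version, on $v$. It is computable in time polynomial in $r$ and $v$.*

*Proof.* Let $R$ be the unread part of the current block, excluding its verdict. Given $\Phi$, the word $R$ is independent of the past. The past and $R$ together determine the verdict, and later blocks are independent of all of these. Since past and future each determine $\Phi$,

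$$\mathbf E=H[\Phi]+H[y_J|R,\Phi].$$

Given $s$ and $w$, the vector $y=(y_0,\dots,y_{r-1})$ is uniform among vectors of parity $\bigoplus_is_if_i(w)$. This parity is zero if all automata accept. Otherwise it is a fair bit, because the selectors are fair. Writing $|y|$ for the number of ones, we obtain

$$\Pr(y)=2^{-r}\big(1+(-1)^{|y|}\rho\big).\tag{8}$$

In particular, any proper subset of the verdicts consists of independent fair bits.

Let $N_t$ denote the number of ones in $t$ fair bits. We evaluate the conditional entropy at each phase.

1. Suppose $t<d$ bits of $J$ have been read, including $t=0$ at the start of the block. Then $R$ determines $y$ and leaves $2^t<r$ equally likely jurors. The conditional entropy is the mean of $H_2(N_{2^t}/2^t)$.

2. Suppose $t\ge1$ masks have been read. The case $t=r-1$ includes all later phases. Given $R$, each of $y_0,\dots,y_t$ is fair and the other verdicts are known. The conditional entropy is the mean of $H_2\big(((t+1)/2+N_{r-1-t})/r\big)$.

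3. Suppose $J$ has just been completed. Then $R$ determines $y$ and is independent of $J$. The conditional entropy is the mean of $H_2(|y|/r)$. By Eq. (8), this is the mean of $H_2(N_r/r)$ plus $\rho\Delta$.

Only the third case depends on the automata, and that phase has probability $1/\ell$. All the remaining terms are explicit binomial sums which, with $H[\Phi]$, make up $\Gamma$.

Finally, $H_2$ is continuous on $[0,1]$ and smooth inside. Since $r$ is even, the mean value theorem for finite differences gives an $x\in(0,1)$ with

$$\Delta=(2r)^{-r}H_2^{(r)}(x)=-(2r)^{-r}\frac{(r-2)!}{\ln2}\big[x^{1-r}+(1-x)^{1-r}\big].$$

The bracket is at least $2^r$, so $\Delta\le-r^{-r}$. ∎

*Proof of the hardness claims in Theorem 3.* Take a CNF formula on $v$ variables. Use the fixed-length version with one automaton per clause. Then $2^v\rho$ is the number of satisfying assignments. By Prop. 5, knowing $\mathbf E$ to within $r^{-r}2^{-v}/(4\ell)$ determines this number in polynomial time. Computing it is #P-hard [16].

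Likewise, the formula has exactly $t$ satisfying assignments if and only if $\mathbf E=\Gamma+t2^{-v}\Delta/\ell$. This exact-counting problem is $\mathrm{C_=P}$-complete [17], which proves (b).

Next, suppose an algorithm runs in time $2^{(1-\delta)k}(nb)^{O(1)}$, where we may assume $\delta<1$. Put $\eta=\delta/8$ and fix any clause width $c$. The sparsification lemma [18] writes a $c$-CNF formula, in time $2^{\eta v}v^{O(1)}$, as a disjunction of at most $2^{\eta v}$ $c$-CNF formulas with $O_{c,\eta}(v)$ clauses each.

For each of these formulas, divide the clauses evenly into $r-1$ groups, where $r$ is the power of two in $(\eta v/2,\eta v]$. Each group involves a bounded number of variables, so an automaton with $O_{c,\eta}(v)$ states checks it. The resulting Jury machine has polynomial size and, for large $v$, order $k\le(1+3\eta)v$. The required precision $b$ is also polynomial. We can therefore decide satisfiability in time

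$$2^{\eta v+(1-\delta)(1+3\eta)v}\,v^{O(1)}\le2^{(1-\delta/2)v}\,v^{O(1)}.$$

This holds for every $c$, contradicting SETH.

For (c), use the bracketed version. Every binary word $w$ has positive probability. Hence $\mathbf E=\Gamma$ exactly when the automata accept no common word. Deciding this is PSPACE-complete [19], also for binary automata. ∎

## IV. Conclusion

Finite cryptic order guarantees that the crypticity expansion ends. Our examples show that it guarantees little more in the worst case. A quadratic number of orders can be needed to recover a fixed fraction of $\chi$. The number of logarithms in the expansion is optimal, as a function of $k$, up to a factor linear in $k$. Under SETH, its time exponent is optimal for binary processes. These results give precise forms of the conjecture that closes Ref. [1].

The restriction to finite order also has a computational meaning. Exact verification lies in $\mathrm{C_=P}$ with it and is PSPACE-hard without it. Unless these classes coincide, no polynomial-time many-one reduction takes general verification to the finite-order case.

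One gap remains in the convergence bounds. For a fixed additive error below one bit, we have placed the worst-case truncation order between $\Omega(n^2/\log n)$ and $\binom n2$. We have not determined whether the logarithm is necessary. In addition, the Timer–Counter Process has infinite Markov order, since a long run of zeros does not reveal the counter's value. We do not know whether a process of finite Markov order can hide a bit for nearly quadratic time.
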